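# When Is Privacy Free for E-Values? Simple Nulls against Arbitrary Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

An e-value can be released privately by multiplying it with biased noise, at a cost set by its worst-case log-sensitivity. For Bayes factors this sensitivity is often infinite, and it says little about the best achievable cost. We consider a known null with independent records and any alternative at finite Kullback–Leibler divergence from it. We prove that the e-power lost by bounding the log-sensitivity lies between two sums of explicit one-record losses. The lower sum conditions each record on the earlier records, and the upper sum conditions it on all the others. Both bounds are nonasymptotic and dimension-free. They also bound the cost of pure differential privacy, up to an additive logarithmic term. For an i.i.d. null and exchangeable alternatives with uniformly integrable log-evidence, they give an exact criterion at every bounded sequence of pure or Rényi budgets: private e-values reach the non-private optimum up to $o(1)$ nats if and only if the jumps of the Bayes factor satisfy a Lindeberg condition at the scale of the budget. We apply the criterion to Gaussian mean detection, spiked covariance detection and uniformity testing. Our results show that the e-values exist; we do not give an efficient algorithm for them.

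## 1 Introduction

E-values measure evidence in a form that survives optional stopping and data-dependent significance levels. Their quality is usually measured by e-power, the expected logarithm under the alternative. Against a composite alternative, the standard approach is to choose a prior and report the Bayes factor, which maximizes the average e-power (Grünwald et al., 2024).

Csillag and Mesquita (2025) showed how to release an e-value under differential privacy. They multiply it by biased noise, calibrated to the largest change that one record can cause in its logarithm. This raises the question of how much evidence privacy must cost, and when it costs none. Worst-case sensitivity cannot settle the question, since it is already infinite for a Gaussian likelihood ratio. For a single i.i.d. alternative, the likelihood ratio is a product and one can clip its factors (Jacobsen et al., 2026). A Bayes factor does not have that structure. Each bet depends on all earlier records, so clipping the bets does not bound the influence of a record.

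We show that one-record quantities nevertheless control the cost. It is enough to know how far the conditional law of one record, given all the others, is from the null on average. No control of atypical datasets or of groups of records is needed.

**Our contributions**

- For a product null and any alternative at finite divergence, we bound the e-power lost to a log-sensitivity constraint above and below by sums of one-record losses (Theorem 3.2). The upper bound is our main result. It extends the tensorization of relative entropy, and it gives bounds on the cost of privacy (Theorem 3.3).
- For an i.i.d. null and an exchangeable alternative, a single one-record quantity determines this loss up to a factor of two in the sample size (Corollary 3.5).
- In the same setting, we characterize when privacy is asymptotically free. Theorem 3.6 treats uniformly integrable log-evidence under pure and Rényi privacy. Theorem 3.7 treats diverging evidence under pure privacy and a growth condition.
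- We find exactly which budgets are free in three detection problems with evidence of constant order (Section 4). For example, a fixed covariance spike of strength below one and below the spectral threshold can be tested at the optimal non-private e-power under $\epsilon_n$-differential privacy if and only if $\epsilon_n\sqrt n\to\infty$.

**Related work.** The closest result is that of Jacobsen et al. (2026). They determine the optimal pure-privacy e-power for one i.i.d. alternative, up to a logarithmic term. Their clipped likelihood ratio, related to those of Huber (1965) and Canonne et al. (2019), is our one-record building block. Our two bounds coincide in their setting and recover their rate. Kuang et al. (2026) study multiplicative noise under Gaussian privacy. Smith (2011) and Chen et al. (2026) give sufficient conditions for free privacy, for asymptotically normal estimators and for simple or monotone likelihood ratio tests respectively. Private goodness-of-fit testing in high dimension has been studied problem by problem, up to constant or logarithmic factors (Acharya et al., 2018; Canonne et al., 2020; Narayanan, 2022). Black-box wrappers avoid worst-case sensitivity, but their accuracy guarantees involve deleting on the order of $1/\epsilon$ records at once (Linder et al., 2025; Steinke and Steinke, 2025).

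Our proof uses the duality between Lipschitz test functions and the infimal convolution of relative entropy with a transport cost (Dupuis and Mao, 2022). Its main step is close in spirit to the displacement convexity of entropy on graphs (Gozlan et al., 2014; Samson, 2022). We are not aware of an earlier statement of the resulting inequality.

## 2 Background

### 2.1 Differential privacy

A dataset consists of $n$ records from a standard Borel space. Two datasets are neighbors if one record is replaced.

A randomized algorithm is $\epsilon$-differentially private ($\epsilon$-DP) if the probability of every output event changes by a factor of at most $e^\epsilon$ between neighbors (Dwork et al., 2006). For $\alpha>1$, it is $(\alpha,\epsilon)$-Rényi DP if the Rényi divergence of order $\alpha$ between its output laws on neighbors is at most $\epsilon$ (Mironov, 2017). Budgets add under composition and are preserved by post-processing.

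### 2.2 E-values

Throughout, the null is a known product law $P=P_1\otimes\cdots\otimes P_n$. The alternative $Q$ is any law of $X=(X_1,\dots,X_n)$ with $K=\mathrm{KL}(Q\Vert P)<\infty$. For instance, $Q$ may be a mixture $\int Q_\theta^{\otimes n}\,d\pi(\theta)$ over an arbitrary prior $\pi$.

An e-value is a nonnegative, possibly randomized statistic $W$ with $\mathbb E_PW\le1$. Its e-power is $\mathbb E_Q\log W$. The largest e-power is $K$, attained by $L=dQ/dP$. We write $L_t=\mathbb E_P[L\mid\mathcal F_t]$, where $\mathcal F_t=\sigma(X_1,\dots,X_t)$.

The log-sensitivity $\Delta_{\log}(E)$ of a positive deterministic statistic is the supremum of $|\log E(x)-\log E(x')|$ over neighbors.

**Proposition 2.1** (Csillag and Mesquita, 2025, Theorems 3.1 and B.2). *Let $E$ be an e-value with $\Delta_{\log}(E)\le\Delta$, and let $\xi$ be independent noise.*

1. *If $\xi$ is Gaussian with mean $\alpha\Delta^2/(4\epsilon)$ and twice that variance, then $Ee^{-\xi}$ is an $(\alpha,\epsilon)$-Rényi DP e-value.*
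2. *If $\Delta<\epsilon$ and $\xi$ is Laplace with mean $-\log(1-\Delta^2/\epsilon^2)$ and scale $\Delta/\epsilon$, then $Ee^{-\xi}$ is an $\epsilon$-DP e-value.*

*In both cases $\mathbb Ee^{-\xi}=1$, and the e-power decreases by $\mathbb E\xi$.*

Their proofs use only the sensitivity between neighbors, so they apply to replacement of a record. We study the quantities

$$
\begin{aligned}
\mathrm{Loss}_\Delta&=K-\sup\{\mathbb E_Q\log E: E\text{ an e-value},\ \Delta_{\log}(E)\le\Delta\},\\
\mathrm{Price}_\epsilon&=K-\sup\{\mathbb E_Q\log W: W\text{ an }\epsilon\text{-DP e-value}\}.
\end{aligned}
$$

We define $\mathrm{Price}_{\alpha,\epsilon}$ in the same way for Rényi DP. The prices range over all private mechanisms, including those that do not use multiplicative noise.

## 3 The Price of Privacy

We first bound the loss for a general alternative. We then turn the bounds into exact criteria for exchangeable alternatives. All proofs are in Appendix A.

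### 3.1 Arbitrary alternatives

Consider one record with null law $p$, and a probability density $q$ with respect to $p$. Call a probability density $r$ *$\Delta$-flat* if $\sup r\le e^\Delta\inf r$. The one-record loss is

$$
g_\Delta(q)=\inf_{r\ \Delta\text{-flat}}\int q\log\frac qr\,dp .
$$

It is comparable to the part of the divergence that comes from large values of $|\log q|$. Put $\phi(u)=u\log u-u+1$ and

$$
\Lambda_b(q)=\int\phi(q)\,\mathbf 1\{|\log q|>b\}\,dp .
$$

**Lemma 3.1** (One record). *The infimum is attained by $r=\min\{\max\{q,a\},ae^\Delta\}$, with $a$ chosen so that $\int r\,dp=1$. Moreover,*

$$
\tfrac14e^{-\Delta}\Lambda_{2\Delta}(q)\le g_\Delta(q)\le\Lambda_{\Delta/2}(q).
$$

Let $q_i$ be the conditional density under $Q$ of $X_i$ given $X_1,\dots,X_{i-1}$, with respect to $P_i$. Thus $q_i(X_i)=L_i/L_{i-1}$ is the $i$-th multiplicative jump of the likelihood ratio. Let $q_i^{\mathrm{loo}}$ be the conditional density of $X_i$ given all the other records $X_{-i}$. Define

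$$
J^{\mathrm{seq}}_\Delta=\sum_{i=1}^n\mathbb E_Q\,g_\Delta(q_i),
\qquad
J^{\mathrm{loo}}_\Delta=\sum_{i=1}^n\mathbb E_Q\,g_\Delta(q_i^{\mathrm{loo}}).
$$

**Theorem 3.2** (One-record bounds). *For every product null $P$, every $Q$ with $K<\infty$ and every $\Delta\ge0$,*

$$
J^{\mathrm{seq}}_\Delta\ \le\ \mathrm{Loss}_\Delta\ \le\ J^{\mathrm{loo}}_\Delta .
$$

Both inequalities are equalities when $Q$ is a product. At $\Delta=0$, they are the chain rule and the tensorization inequality for relative entropy (Boucheron et al., 2013, Chapter 4).

The upper bound turns an average condition into a worst-case guarantee. The $n$ leave-one-out densities can be clipped separately, but the clipped versions need not be the conditional densities of any joint law. The theorem still provides e-values of log-sensitivity at most $\Delta$ on *all* datasets, whose loss approaches at most the sum of the clipping losses. The proof passes to a dual transport problem and selects the optimal coupling of largest entropy. That coupling has a conditional independence property, which lets us treat the records one at a time.

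**Theorem 3.3** (Price of privacy). *In the setting of Theorem 3.2, for every $\epsilon>0$,*

$$
J^{\mathrm{seq}}_\epsilon\le\mathrm{Loss}_\epsilon\le\mathrm{Price}_\epsilon
\le\mathrm{Loss}_\epsilon+1+\log(1+K)
\le J^{\mathrm{loo}}_\epsilon+1+\log(1+K).
$$

*Moreover,*

$$
\mathrm{Price}_\epsilon\le\mathrm{Loss}_\Delta-\log\Bigl(1-\frac{\Delta^2}{\epsilon^2}\Bigr)\quad(\Delta<\epsilon),
\qquad
\mathrm{Price}_{\alpha,\epsilon}\le\mathrm{Loss}_\Delta+\frac{\alpha\Delta^2}{4\epsilon}.
$$

The upper bound also allows interim analyses.

**Proposition 3.4** (Optional stopping). *Fix $\Delta,\eta>0$ and times $1\le t_1<\dots<t_m\le n$. There is a nonnegative mean-one $P$-martingale $W_1,\dots,W_m$ whose joint release is $(\alpha,\epsilon)$-Rényi DP, with $W_j$ using only the first $t_j$ records. For every stopping time $T\le m$ of the released sequence, it satisfies*

$$
\mathbb E_Q\log W_T\ge\mathbb E_Q\log L_{t_T}-J^{\mathrm{loo}}_\Delta-\frac{\alpha m^2\Delta^2}{\epsilon}-\eta .
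$$

### 3.2 Exchangeable alternatives

Now let the null be i.i.d., and let $Q$ be an exchangeable law of $N$ records at finite divergence from it. Every mixture of i.i.d. laws is exchangeable. We write $K(n)$, $\mathrm{Loss}_\Delta(n)$ and so on for the problem on the first $n$ records. Put $j_t=\mathbb E_Q\,g_\Delta(q_t)$. For a mixture, $q_t$ is the posterior predictive density.

**Corollary 3.5.** *The sequence $j_t$ is nondecreasing, and for $2n\le N$,*

$$
\mathrm{Loss}_\Delta(n)\le n\,j_n\le\mathrm{Loss}_\Delta(2n)-\mathrm{Loss}_\Delta(n).
$$

*For $n<N$ and $0<\delta<1$,*

$$
\mathrm{Loss}_\Delta(n)\le\frac{\delta n+1}{N-n}\,K(N)+\frac{J^{\mathrm{seq}}_\Delta(n)}{\delta}.\tag{1}
$$

For asymptotic statements, the sample space, null and alternative may all depend on $n$. We fix $c>1$ and set $N=\lceil cn\rceil$. The mechanisms see only $n$ records. The horizon $N$ enters through assumptions that exclude an abrupt increase of evidence at time $n$.

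**Theorem 3.6** (When privacy is free). *Suppose the variables $(\log L_N)_+$ are uniformly integrable under the alternatives. Let $s_n>0$ be any bounded sequence. The following are equivalent.*

1. *For every $\gamma>0$,*
$$
\sum_{t=1}^n\mathbb E_Q\,\Lambda_{\gamma s_n}(q_t)\longrightarrow0.\tag{2}
$$
2. *$\mathrm{Price}_{s_n}(n)\to0$.*
3. *$\mathrm{Price}_{\alpha,s_n^2}(n)\to0$ for some fixed $\alpha>1$, or equivalently for every fixed $\alpha>1$.*

*Under these conditions there are $s_n$-DP e-values $W$ with $\mathbb E_P|W-L_n|\to0$.*

We then say that *privacy is free at scale $s_n$*. Condition (2) is a Lindeberg condition: jumps of the log Bayes factor that are comparable to the budget, or larger, carry a vanishing amount of evidence. The integrability assumption holds whenever $\mathbb E_PL_N^2$ is bounded.

Three consequences follow. First, for constant budgets the criterion depends neither on the budget nor on the privacy notion. Second, whenever any mechanism is lossless, so is multiplicative noise applied to a suitably chosen e-value. Third, since $W$ is close to $L_n$ in $L^1(P)$, a calibrated threshold test on $W$ attains the Neyman–Pearson power at every level, up to $o(1)$.

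Exchangeability matters here. Suppose a fair sign $X_1$ sets the direction of a bias of size $n^{-1/2}$ in the remaining signs. Then all jumps are $O(n^{-1/2})$, yet flipping $X_1$ typically changes $\log L_n$ by a constant amount.

When the evidence diverges, the natural goal is to keep almost all of it.

**Theorem 3.7** (Diverging evidence). *Suppose $K(n)\to\infty$ and $K(N)=O(K(n))$. For any sequence $\epsilon_n>0$,*

$$
\mathrm{Price}_{\epsilon_n}(n)=o(K(n))
\quad\Longleftrightarrow\quad
J^{\mathrm{seq}}_{\epsilon_n}(n)=o(K(n)).
$$

## 4 Applications

In this section $s_n$ is bounded. Each prior is invariant under a group that preserves the null. Applying a random group element to the data before the mechanism therefore gives the same e-power against every parameter in the support of the prior.

### 4.1 Detection in Gaussian noise

Let the null be $\mathcal N(0,I_d)$, and write

$$
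D_t(x)=L_t(X_1,\dots,X_{t-1},x)-L_{t-1}.
$$

Let $D_t^{>\nu}$ be the part of $D_t$ of Hermite degree greater than $\nu$ in $x$. This is the per-sample degree considered by Brennan et al. (2021). Norms of these functions are taken in $L^2(\mathcal N(0,I_d))$.

**Proposition 4.1.** *Let $Q$ be exchangeable, with $\mathbb E_PL_N^2$ bounded and $\liminf K(n)>0$. Suppose that $n\,\mathbb E_P\|D_n^{>\nu}\|^2\to0$ for some fixed $\nu$. Then privacy is free at scale $s_n$ if and only if $s_n\sqrt n\to\infty$.*

The two moment assumptions can be checked by second-moment calculations.

**Corollary 4.2.** *Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. In each of the following cases, privacy is free at scale $s_n$ if and only if $s_n\sqrt n\to\infty$.*

1. *$Q_\theta=\mathcal N(\rho\theta,I_d)$, with $d\to\infty$ and $n\rho^2/\sqrt d\to c_0\in(0,\infty)$.*
2. *$Q_\theta=\mathcal N(0,I_d+h\theta\theta^\top)$, with $h\in(0,1)$ fixed and $h^2n/d\to c_0\in(0,1)$.*

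*In the second case, when $s_n\sqrt n\to\infty$, the optimal private e-power tends to $-\frac14\log(1-c_0)$.*

Both Bayes factors have infinite log-sensitivity. When $n\ge d$, the second case covers every spike strength below the spectral threshold $c_0=1$.

### 4.2 Uniformity testing

Let the null be uniform on $\{1,\dots,k\}\times\{\pm1\}$. Following Paninski (2008), draw $\theta$ uniformly from $\{\pm1\}^k$ and give $Q_\theta$ the density $1+\beta\theta_v\sigma$ at the point $(v,\sigma)$.

**Corollary 4.3.** *Suppose $0<\beta\le\frac12$ and $n\beta^2\asymp\sqrt k$. Then privacy is free at scale $s_n$ if and only if*

$$
\frac{s_n}{\beta^2+n^{-1/2}}\longrightarrow\infty .
$$

These are the budgets at which the privacy terms in the sample complexity of Acharya et al. (2018) become negligible. The corollary adds that not even a constant factor is lost there. In comparison, the Bayes factor has worst-case log-sensitivity of order $\beta$. Adding noise to it directly is lossless only when $s_n/\beta\to\infty$.

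## 5 Conclusion

For a product null, the e-power lost to a sensitivity constraint is bounded on both sides by average one-record losses. Under exchangeability and the stated conditions on the evidence, privacy is free exactly when large jumps of the Bayes factor carry negligible evidence.

The results have three limitations. The upper bound uses the product form of the null, so composite nulls are not covered. The e-values come from a convex program whose size is exponential in $n$ in general. Finally, the bounds concern the evidence lost, and they may be uninformative about the evidence that remains when privacy destroys most of it.

## A Proofs from the main text

**Proof of Lemma 3.1.** The integral of the clipped function is continuous and nondecreasing in $a$. It is at most one at $a=e^{-\Delta}$ and at least one at $a=1$. Take the least $a$ in this interval for which it equals one. This choice is measurable in any conditioning variables on which $q$ depends.

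Let $v=\int(q-r)_+\,dp=\int(r-q)_+\,dp$. We have $r=ae^\Delta$ where $q>r$, and $r=a$ where $q<r$. Hence every $\Delta$-flat $r'$ satisfies

$$
\int(q-r)\log r'\,dp\le\Delta v=\int(q-r)\log r\,dp .
$$

Adding $\int r\log r'\,dp\le\int r\log r\,dp$ proves that $r$ is optimal.

The function $z\mapsto z\phi(q/z)=q\log(q/z)-q+z$ decreases as $z$ moves toward $q$. Let $r_0$ be $q$ clipped to $[e^{-\Delta/2},e^{\Delta/2}]$, and let $Z=\int r_0\,dp$. Using $r_0/Z$ as a competitor and $\log Z\le Z-1$ gives

$$
g_\Delta(q)\le\int r_0\phi(q/r_0)\,dp\le\Lambda_{\Delta/2}(q).
$$

For the lower bound, $g_\Delta(q)=\int r\phi(q/r)\,dp$, and $e^{-\Delta}\le r\le e^\Delta$. Write $y=\log q$, so that $\phi(q)=\int_0^yte^t\,dt$. If $y>2\Delta$, then

$$
r\phi(q/r)\ge\int_\Delta^y(t-\Delta)e^t\,dt
\ge\int_{y/2}^y(t-y/2)e^t\,dt
=\frac14\int_0^yue^{(y+u)/2}\,du\ge\frac{\phi(q)}4 .
$$

If $y<-2\Delta$, then

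$$
r\phi(q/r)\ge e^{-\Delta}\phi(e^{y/2})
=\frac{e^{-\Delta}}4\int_0^{|y|}ue^{-u/2}\,du\ge\frac{e^{-\Delta}\phi(q)}4 .
$$

Integrating over these two regions completes the proof. ∎

The next lemma is the main step toward Theorem 3.2. We write $H$ for Shannon entropy and $d_H$ for Hamming distance.

**Lemma A.1.** *Any two laws on a finite product space have a coupling $(X,Y)$ that minimizes $\mathbb E\,d_H(X,Y)$ and satisfies*

$$
H(Y)-H(X)\le\sum_{i=1}^n\bigl[H(Y_i\mid X_{-i})-H(X_i\mid X_{-i})\bigr].
$$

*Proof.* The couplings that minimize the expected distance form a compact set. Choose one that maximizes $H(X,Y)$.

Fix $i$. Keep $(X_{-i},Y)$, and redraw $X_i$ from its conditional law given $(X_{-i},Y_i)$. This preserves the law of $(X_{-i},Y)$ and the law of $(X,Y_i)$. It therefore preserves both marginals and every probability $\Pr(X_j\ne Y_j)$, so the new coupling is also optimal. Its entropy is

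$$
H(X_{-i},Y)+H(X_i\mid X_{-i},Y_i).
$$

The original entropy is $H(X_{-i},Y)+H(X_i\mid X_{-i},Y)$. Conditioning reduces entropy, so maximality forces

$$
H(X_i\mid X_{-i},Y)=H(X_i\mid X_{-i},Y_i).
$$

This holds for every $i$. By the chain rule,

$$
H(X\mid Y)=\sum_iH(X_i\mid X_1,\dots,X_{i-1},Y)\ge\sum_iH(X_i\mid X_{-i},Y_i).
$$

Also $H(Y\mid X)\le\sum_iH(Y_i\mid X_{-i},X_i)$. Therefore

$$
\begin{aligned}
H(Y)-H(X)&=H(Y\mid X)-H(X\mid Y)\\
&\le\sum_i\bigl[H(Y_i\mid X_{-i},X_i)-H(X_i\mid X_{-i},Y_i)\bigr]\\
&=\sum_i\bigl[H(Y_i\mid X_{-i})-H(X_i\mid X_{-i})\bigr].
\end{aligned}
$$

The last step expands $H(X_i,Y_i\mid X_{-i})$ in its two orders. ∎

**Proof of Theorem 3.2.**

*Lower bound.* Let $\Delta_{\log}(E)\le\Delta$. Rescaling $E$ to have null mean one only increases its e-power. Let $E_t$ be the integral of $E$ over the last $n-t$ records under $P$. Integration preserves the inequalities $E(x)\le e^\Delta E(x')$, so $\Delta_{\log}(E_t)\le\Delta$. In particular, $r_t=E_t/E_{t-1}$ is a $\Delta$-flat density in $x_t$. The chain rule gives

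$$
K-\mathbb E_Q\log E=\sum_{t=1}^n\mathbb E_Q\int q_t\log\frac{q_t}{r_t}\,dP_t\ge J^{\mathrm{seq}}_\Delta .\tag{3}
$$

*Upper bound on finite spaces.* Assume that each $P_i$ has finite support, and restrict to these supports. Maximize

$$
\mathbb E_QF-\log\mathbb E_Pe^F
$$

over functions $F$ that are $\Delta$-Lipschitz for $d_H$. The feasible set is convex, and it is compact modulo constants. Normalize a maximizer so that $Q'=e^FP$ is a probability law.

The derivative of the objective toward any other feasible $F'$ is nonpositive:

$$
\mathbb E_Q(F'-F)-\mathbb E_{Q'}(F'-F)\le0 .
$$

Thus $F$ maximizes $\mathbb E_QF'-\mathbb E_{Q'}F'$ over feasible $F'$. Let $(X,Y)$ be the coupling of $(Q,Q')$ from Lemma A.1. Kantorovich–Rubinstein duality gives

$$
\mathbb E_QF-\mathbb E_{Q'}F=\Delta\sum_i\Pr(X_i\ne Y_i).
$$

Since $\mathbb E_{Q'}F=\mathrm{KL}(Q'\Vert P)$, it follows that

$$
\mathrm{Loss}_\Delta=\mathrm{KL}(Q\Vert P)-\mathrm{KL}(Q'\Vert P)-\Delta\sum_i\Pr(X_i\ne Y_i).\tag{4}
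$$

Let $\mu_i$ and $\mu_i'$ be the conditional laws of $X_i$ and $Y_i$ given $X_{-i}$. Because $P$ is a product, Lemma A.1 yields

$$
\begin{aligned}
\mathrm{KL}(Q\Vert P)-\mathrm{KL}(Q'\Vert P)
&=H(Y)-H(X)+\sum_i\mathbb E\log\frac{P_i(Y_i)}{P_i(X_i)}\\
&\le\sum_i\mathbb E\bigl[\mathrm{KL}(\mu_i\Vert P_i)-\mathrm{KL}(\mu_i'\Vert P_i)\bigr].
\end{aligned}\tag{5}
$$

Fix $X_{-i}$. Every $\Delta$-flat density $r$ satisfies

$$
\int\log r\,d\mu_i
\le\int\log r\,d\mu_i'+\Delta\Pr(X_i\ne Y_i\mid X_{-i})
\le\mathrm{KL}(\mu_i'\Vert P_i)+\Delta\Pr(X_i\ne Y_i\mid X_{-i}).
$$

The density of $\mu_i$ is $q_i^{\mathrm{loo}}$. Maximizing over $r$ therefore shows that

$$
\mathrm{KL}(\mu_i\Vert P_i)-\mathrm{KL}(\mu_i'\Vert P_i)-\Delta\Pr(X_i\ne Y_i\mid X_{-i})\le g_\Delta(q_i^{\mathrm{loo}}).
$$

Take expectations, sum over $i$, and use (4) and (5). This gives $\mathrm{Loss}_\Delta\le J^{\mathrm{loo}}_\Delta$.

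*General spaces.* Apply a finite partition $\mathcal A$ to each record, and denote the induced objects by a superscript $\mathcal A$. In coordinate $i$, merge the $P_i$-null cells into a cell of positive probability. An e-value of the cell labels is an e-value of the original data, with the same log-sensitivity. Hence

$$
\mathrm{Loss}_\Delta\le K-K^{\mathcal A}+(J^{\mathrm{loo}}_\Delta)^{\mathcal A}.
$$

To compare the last term with $J^{\mathrm{loo}}_\Delta$, let $R_i$ be the law that draws $X_{-i}$ from $Q$ and then draws $X_i$ from the optimal clipping of $q_i^{\mathrm{loo}}$. Then $\mathrm{KL}(Q\Vert R_i)=\mathbb E_Qg_\Delta(q_i^{\mathrm{loo}})$.

The laws $R_i^{\mathcal A}$ and $Q^{\mathcal A}$ have the same marginal outside coordinate $i$. The conditional density of coordinate $i$ under $R_i^{\mathcal A}$ is an average of cell averages of flat densities, so it is $\Delta$-flat. By data processing,

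$$
(J^{\mathrm{loo}}_\Delta)^{\mathcal A}\le\sum_i\mathrm{KL}(Q^{\mathcal A}\Vert R_i^{\mathcal A})\le J^{\mathrm{loo}}_\Delta .
$$

Finally, $K^{\mathcal A}\to K$ along refining partitions that generate the Borel sets. ∎

**Proof of Theorem 3.3.** Let $W$ be an $\epsilon$-DP e-value with finite e-power. Privacy implies that $\overline W(x)=\mathbb E[W\mid X=x]$ satisfies $\overline W(x)\le e^\epsilon\overline W(x')$ for neighbors. It is therefore a positive, finite e-value of log-sensitivity at most $\epsilon$. By Jensen's inequality, its e-power is at least that of $W$. Hence $\mathrm{Loss}_\epsilon\le\mathrm{Price}_\epsilon$.

The last two bounds of the theorem follow from Proposition 2.1. For the remaining one, the case $K=0$ is trivial, so let $\lambda=K/(1+K)>0$. If $E$ is an e-value with $\Delta_{\log}(E)\le\epsilon$, then $E^\lambda$ is an e-value of log-sensitivity at most $\lambda\epsilon$. Taking this power loses at most $(1-\lambda)K\le1$. The Laplace mechanism then loses $-\log(1-\lambda^2)\le\log(1+K)$. Theorem 3.2 supplies the outer inequalities. ∎

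**Proof of Proposition 3.4.** Choose a mean-one $E$ with $\Delta_{\log}(E)\le\Delta$ and $\mathrm{KL}(Q\Vert EP)\le J^{\mathrm{loo}}_\Delta+\eta$. Define $E_t$ as in (3), and put $t_0=0$.

Each $\log(E_{t_j}/E_{t_{j-1}})$ has sensitivity at most $2\Delta$. Release it minus independent Gaussian noise $\xi_j$ from Proposition 2.1, with budget $\epsilon/m$. Then $\mathbb E\xi_j=\alpha m\Delta^2/\epsilon$. The process

$$
W_j=E_{t_j}e^{-\xi_1-\dots-\xi_j}
$$

is a mean-one martingale, and it is private by composition.

Conditionally on the noise, $t_T$ is a stopping time for the data. Data processing on the stopped $\sigma$-field gives $\mathbb E_Q\log(L_{t_T}/E_{t_T})\le\mathrm{KL}(Q\Vert EP)$. Wald's identity gives $\mathbb E\sum_{j\le T}\xi_j\le\alpha m^2\Delta^2/\epsilon$. ∎

**Proof of Corollary 3.5.** By exchangeability, $q_t=\mathbb E_Q[q_{t+1}\mid\mathcal F_{t-1}]$ as densities. The same conditional average of the optimal clipping of $q_{t+1}$ is $\Delta$-flat. Joint convexity of relative entropy then gives $j_t\le j_{t+1}$.

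Exchangeability also gives $J^{\mathrm{loo}}_\Delta(n)=nj_n$, so $\mathrm{Loss}_\Delta(n)\le nj_n$. Apply (3) to an e-value of $2n$ records. Its first $n$ terms sum to the loss of $E_n$, which is at least $\mathrm{Loss}_\Delta(n)$. Each remaining term is at least $j_n$. This proves the first display.

Taking $\Delta=0$ shows that the increments $K(t)-K(t-1)$ are nondecreasing. For $t\le n$ they are therefore at most $K(N)/(N-n)$. Let $m=\lceil\delta n\rceil$, and use an e-value of the first $n-m$ records only. With $j_0=0$, we obtain

$$
\mathrm{Loss}_\Delta(n)\le\frac{m\,K(N)}{N-n}+(n-m)j_{n-m}.
$$

Since $m\,j_{n-m}\le J^{\mathrm{seq}}_\Delta(n)$, this proves (1). ∎

For Theorem 3.6, we first note that $u\mapsto u(\log u-a)_+$ is convex. Uniform integrability of $(\log L_N)_+$ under $Q$ therefore passes to $(\log L_n)_+$. It follows that $K(N)$ is bounded and that

$$
\sup_n\mathbb E_P(L_n-B)_+\le\sup_nQ(L_n>B)\longrightarrow0\qquad(B\to\infty).\tag{6}
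$$

In particular, events of vanishing $P$-probability have vanishing $Q$-probability.

Let $\mathrm{dist}_n(a)$ be the infimum of $\mathbb E_P|M_n-L_n|$ over $(\mathcal F_t)$-martingales $M$ under $P$ whose increments are bounded by $a$.

**Lemma A.2.** *Under the assumptions of Theorem 3.6, if $\mathrm{dist}_n(\gamma s_n)\to0$ for every $\gamma>0$, then (2) holds.*

*Proof.* Fix $\gamma,\eta\in(0,1)$, and let $\bar s=\max\{1,\sup_ns_n\}$. Choose martingales $M$ with increments bounded by $\eta\gamma s_n/(3\bar s)$ and with $\mathbb E_P|M_n-L_n|\to0$. Then $M_0\to1$.

Let $\widehat M$ be $M+2\eta$, stopped when it first falls below $\eta$. For large $n$ it stays above $\eta/2$. Its successive ratios lie within $\gamma s_n/(3\bar s)$ of one, so they are $\gamma s_n$-flat conditional densities, up to null sets. The chain rule, as in (3), gives

$$
J^{\mathrm{seq}}_{\gamma s_n}(n)\le\mathbb E_Q\log(L_n/\widehat M_n)+\log\widehat M_0 .
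$$

Let $\mathcal B=\{\max_t|M_t-L_t|>\eta\}$. Doob's inequality gives $P(\mathcal B)\to0$, and hence $Q(\mathcal B)\to0$. Outside $\mathcal B$, the process is never stopped and $\widehat M_n\ge L_n$. On $\mathcal B$,

$$
\log(L_n/\widehat M_n)\le(\log L_n)_++\log(2/\eta).
$$

Uniform integrability now yields $\limsup_nJ^{\mathrm{seq}}_{\gamma s_n}(n)\le\log(1+2\eta)$. Let $\eta\to0$, and apply the lower bound of Lemma 3.1. ∎

We will also use a standard truncation. Given square-integrable martingale differences $e_t$, replace each one by $e_t\mathbf 1\{|e_t|\le a/2\}$ minus its conditional mean. The new differences are bounded by $a$. The sum changes in squared $L^2$ norm by at most

$$
\sum_t\mathbb E\bigl[e_t^2\,\mathbf 1\{|e_t|>a/2\}\bigr].\tag{7}
$$

**Proof of Theorem 3.6.**

*Condition 1 implies 2 and 3.* Fix $\gamma\in(0,1)$. Lemma 3.1 gives $J^{\mathrm{seq}}_{\gamma s_n}(n)\to0$. In (1), let $n\to\infty$ and then $\delta\to0$. This shows that $\mathrm{Loss}_{\gamma s_n}(n)\to0$. By Theorem 3.3,

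$$
\limsup_n\mathrm{Price}_{s_n}(n)\le-\log(1-\gamma^2),
\qquad
\limsup_n\mathrm{Price}_{\alpha,s_n^2}(n)\le\frac{\alpha\gamma^2}4 .
$$

Let $\gamma\to0$.

*Condition 2 or 3 implies 1.* Let $W$ be private e-values with e-power $K(n)-o(1)$. By Jensen's inequality,

$$
\mathbb E_P\bigl(\sqrt W-\sqrt{L_n}\bigr)^2\le2-2\exp\Bigl(\tfrac12\mathbb E_Q\log\frac W{L_n}\Bigr)\longrightarrow0 .
$$

Cauchy–Schwarz gives $\mathbb E_P|W-L_n|\to0$, which proves the last assertion of the theorem.

Fix $B>0$. Let $u(x)$ and $\sigma(x)$ be the mean and standard deviation of $W\wedge B$ on input $x$. Then

$$
\mathbb E_P\sigma^2\le\mathbb E_P(W\wedge B-L_n\wedge B)^2\longrightarrow0 .
$$

Let $f,f'$ be the densities of $W\wedge B$ on neighbors $x,x'$, with respect to a common measure. Put $A=\int\sqrt{ff'}$. Under either privacy notion, the Rényi divergence of order $1/2$ is at most $s_n^2$. For pure DP this follows from Bun and Steinke (2016). Thus $A^2\ge e^{-s_n^2}$.

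The following estimate is a mean–variance bound for the Hellinger distance (cf. Nishiyama, 2020). By Cauchy–Schwarz,

$$
\Bigl|\int(w-u(x))\sqrt{ff'}\Bigr|
=\Bigl|\int(w-u(x))\sqrt f\,\bigl(\sqrt{f'}-A\sqrt f\bigr)\Bigr|
\le\sigma(x)\sqrt{1-A^2}.
$$

The same holds with $x$ and $x'$ exchanged. Subtracting the two integrals gives

$$
|u(x)-u(x')|\le\sqrt{e^{s_n^2}-1}\,\bigl(\sigma(x)+\sigma(x')\bigr)\le Cs_n\bigl(\sigma(x)+\sigma(x')\bigr),
$$

where $C$ depends only on $\sup_ns_n$.

Let $e_t$ be the differences of the martingale $\mathbb E_P[u\mid\mathcal F_t]$, and let $\sigma_t=\mathbb E_P[\sigma\mid\mathcal F_t]$. Resampling $X_t$ in the last display gives $|e_t|\le Cs_n(\sigma_t+\sigma_{t-1})$. Doob's inequality shows that $\max_t\sigma_t\to0$ in probability. Hence, for every $\gamma>0$,

$$
P\bigl(\max_t|e_t|>\gamma s_n/2\bigr)\longrightarrow0 .
$$

Since $0\le u\le B$, Burkholder's inequality bounds the $L^2$ norm of $\sum_te_t^2$ by a constant times $B^2$. By Cauchy–Schwarz, (7) tends to zero for $a=\gamma s_n$. Therefore

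$$
\limsup_n\mathrm{dist}_n(\gamma s_n)\le\limsup_n\mathbb E_P|u-L_n|\le\sup_n\mathbb E_P(L_n-B)_+ .
$$

Let $B\to\infty$ using (6), and apply Lemma A.2. ∎

**Proof of Theorem 3.7.** Necessity follows from $J^{\mathrm{seq}}_{\epsilon_n}(n)\le\mathrm{Price}_{\epsilon_n}(n)$. For sufficiency, divide (1) by $K(n)$, let $n\to\infty$, and then let $\delta\to0$. This gives $\mathrm{Loss}_{\epsilon_n}(n)=o(K(n))$. The additional term $1+\log(1+K(n))$ in Theorem 3.3 is also $o(K(n))$. ∎

**Lemma A.3.** *Under the assumptions of Theorem 3.6, suppose $\liminf K(n)>0$. If privacy is free at scale $s_n$, then $s_n\sqrt n\to\infty$.*

*Proof.* A $\Delta$-flat density $r$ has $\int\log r\,dp\le0$, so $\int q\log r\,dp\le\Delta\,\mathrm{TV}(qp,p)$. Pinsker's inequality and Cauchy–Schwarz then give

$$
J^{\mathrm{seq}}_\Delta(n)\ge K(n)-\Delta\sqrt{nK(n)/2}.
$$

Suppose $s_n\sqrt n$ is bounded along a subsequence. For a small fixed $\gamma$, we then have $J^{\mathrm{seq}}_{\gamma s_n}(n)\ge K(n)/2$ along its tail. By Lemma 3.1, this contradicts (2). ∎

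**Proof of Proposition 4.1.** Necessity is Lemma A.3. For sufficiency, the symmetry of $L_t$ shows that $D_t$ is an $L^2(\mathcal N(0,I_d))$-valued martingale under $P$. The same holds for its Hermite projections, so their squared norms are submartingales. Also $L_t-L_{t-1}=D_t(X_t)$. Hence, for $t\le n$,

$$
\mathbb E_P\|D_t\|^2\le\frac{\mathbb E_PL_N^2}{N-n}\le\frac Cn .
$$

Put $v_t=\|D_t^{\le\nu}\|^2$. For $B>0$, Doob's inequality gives $P(\max_{t\le n}v_t>B/n)\le C/B$. Define the martingale differences

$$
e_t=D_t^{\le\nu}(X_t)\,\mathbf 1\{v_t\le B/n\}.
$$

The discarded high-degree terms have a sum of squared $L^2$ norm at most $n\,\mathbb E_P\|D_n^{>\nu}\|^2=o(1)$. The discarded low-degree terms have a sum of squared norm at most $C$, and this sum vanishes unless $\max_tv_t>B/n$. By Cauchy–Schwarz,

$$
\mathbb E_P\Bigl|L_n-1-\sum_te_t\Bigr|\le\frac C{\sqrt B}+o(1).
$$

Gaussian hypercontractivity gives $\mathbb E_Pe_t^4\le9^\nu B^2/n^2$. With $a=\gamma s_n$, the sum (7) is therefore at most $4\cdot9^\nu B^2/(\gamma^2ns_n^2)$, which tends to zero. Thus $\limsup_n\mathrm{dist}_n(\gamma s_n)\le C/\sqrt B$. Let $B\to\infty$ and apply Lemma A.2. ∎

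**Proof of Corollary 4.2.** Let $\ell_\theta$ be the density of $Q_\theta$ with respect to the one-record null. For an independent copy $\theta'$ of $\theta$, put $R=\langle\theta,\theta'\rangle$ and $\psi=\langle\ell_\theta,\ell_{\theta'}\rangle$. Then

$$
\mathbb E_PL_N^2=\mathbb E\psi^N,
\qquad
\mathbb E_P\|D_n^{>\nu}\|^2=\mathbb E\bigl[\psi^{n-1}\langle\ell_\theta^{>\nu},\ell_{\theta'}^{>\nu}\rangle\bigr].
$$

*Mean shift.* Here $\psi=e^y$, where $y=\rho^2R$ is sub-Gaussian with variance proxy $\rho^4/d=O(n^{-2})$. Thus $\mathbb E\psi^N$ is bounded. With $\nu=1$, the second quantity is

$$
\mathbb E\bigl[e^{(n-1)y}(e^y-1-y)\bigr]\le\mathbb E\bigl[y^2e^{n|y|}\bigr]=O(n^{-2}).
$$

The statistic $(n^{-1}\|\sum_iX_i\|^2-d)/\sqrt{2d}$ converges to $\mathcal N(0,1)$ under $P$ and to $\mathcal N(c_0/\sqrt2,1)$ under $Q$. Data processing and lower semicontinuity give $\liminf K(n)\ge c_0^2/4$. Proposition 4.1 applies.

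*Covariance spike.* Here $\psi=(1-h^2R^2)^{-1/2}\le(1-R^2)^{-h^2/2}$, by Bernoulli's inequality. Choose $c>1$ with $cc_0<1$. Since $R^2$ has the law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, the beta integral gives, for fixed $m\ge0$,

$$
\mathbb E[R^{2m}\psi^N]=O(d^{-m}).
$$

In particular, $\mathbb E\psi^N$ is bounded. The part of $\ell_\theta$ of degree at most two is $1+\frac h2(\langle\theta,x\rangle^2-1)$. Consequently,

$$
\langle\ell_\theta^{>2},\ell_{\theta'}^{>2}\rangle=\psi-1-h^2R^2/2=O(R^4),
$$

and $n\,\mathbb E_P\|D_n^{>2}\|^2=O(n/d^2)\to0$.

Onatski et al. (2013) prove that in this regime, under the null,

$$
\log L_n\Rightarrow\mathcal N(-v/2,v),\qquad v=-\tfrac12\log(1-c_0).
$$

By Le Cam's third lemma, the limit under $Q$ is $\mathcal N(v/2,v)$. The positive part of $\log L_n$ is uniformly integrable under $Q$ by the second-moment bound. So is the negative part, because $Q(L_n<e^{-a})\le e^{-a}$. Hence $K(n)\to v/2>0$, and Proposition 4.1 applies. ∎

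**Proof of Corollary 4.3.** For independent sign vectors $\theta,\theta'$,

$$
\mathbb E_PL_N^2=\mathbb E\Bigl(1+\frac{\beta^2\langle\theta,\theta'\rangle}k\Bigr)^N\le\exp\Bigl(\frac{N^2\beta^4}{2k}\Bigr)=O(1).
$$

Thus Theorem 3.6 applies. Let $Z_v$ be the sum of the signs observed in pair $v$ before time $t$. Put $b=\operatorname{artanh}\beta\in[\beta,2\beta]$. Bayes' rule gives

$$
q_t(v,\sigma)=1+\beta\sigma\tanh(bZ_v)\in[\tfrac12,\tfrac32].
$$

On this interval, $\phi(q)\asymp(q-1)^2$ and $|\log q|\asymp|q-1|$.

Put $\mu=n/k$, so that $\mu\beta^2=O(1)$. Given $\theta$, the variable $Z_v$ is a sum of $t-1$ independent variables in $\{0,\pm1\}$, each with second moment $1/k$ and mean $\beta\theta_v/k$. For $t\le n$ it follows that

$$
\mathbb E_QZ_v^4\lesssim\mu+\mu^2+(\mu\beta)^4\lesssim\mu+\mu^2 .
$$

Therefore

$$
\sum_{t\le n}\mathbb E_Q\Lambda_{\gamma s_n}(q_t)
\lesssim\frac{n\beta^8(\mu+\mu^2)}{\gamma^2s_n^2}
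\asymp\frac{\beta^4+1/n}{\gamma^2s_n^2}.
$$

This proves sufficiency.

For necessity, we first bound $K(n)$ from below. For $n/2+1<t\le n$, the variable $Y=b^2Z_v^2$ satisfies $\mathbb E_QY\asymp\beta^2\mu$ and $\mathbb E_QY^2\lesssim\beta^2\mu$. Using $\tanh^2y\ge y^2/(1+y^2)$ and Cauchy–Schwarz,

$$
\mathbb E_Q\tanh^2(bZ_v)\ge\frac{(\mathbb E_QY)^2}{\mathbb E_Q[Y(1+Y)]}\gtrsim\beta^2\mu .
$$

Hence $K(n)\gtrsim n\beta^4\mu\asymp1$. Lemma A.3 shows that $s_n\sqrt n\to\infty$ is necessary.

Finally, whenever $q_t\ne1$, we have $|q_t-1|\ge\beta\tanh b=\beta^2$. If $s_n=O(\beta^2)$ along a subsequence, then for small $\gamma$ the sum in (2) equals $K(n)$ along it, and so does not tend to zero. Thus $s_n/\beta^2\to\infty$ is necessary as well. ∎
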